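# Exact Worst-Case Bias And Variance In Generative Learning From Partially Labelled Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When a label has many parts, such as the tags of a sentence or the classes of the pixels in an image, often only some parts are annotated. We determine how much this can cost maximum likelihood learning when the model's labels form a positive Markov field on a graph and are missing completely at random. For every graph and every law of the missing set, the worst-case factor by which the limiting Kullback-Leibler divergence exceeds the best in the model is exactly $1/(1-\chi)$. The worst-case factor by which Fisher information shrinks is exactly $1/(1-\vartheta)$. Here $\chi$ and $\vartheta$ are a weighted fractional chromatic number and a weighted Lovász number of the connected unlabelled regions, and the worst case ranges over all label spaces and interaction strengths. If labels are seen independently with probability $p$, both factors have order $p^{-(k+1)}$ as $p\to0$ on a fixed graph of treewidth $k$. On the $L\times L$ grid they stay bounded when the missing rate is below the site percolation threshold, and grow as $e^{\Theta(L)}$ above it. For finite labels with conditional probabilities bounded below, on graphs of bounded degree, we prove bounds independent of the graph size at every $p>0$ and analyse an unbiased reweighted objective.

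**Keywords:** Kullback-Leibler, semi-supervised, missing data, Markov random field, treewidth, percolation

## 1. Introduction

Semi-supervised learning is attractive because features are cheap and labels are not. The imbalance is greatest when the label is a structured object $Y=(Y_v)_{v\in V}$, with one part for each word or pixel. An annotator may then supply the labels only on a subset $S\subseteq V$, which changes from sample to sample.

The usual way to fit a generative model $\mathcal M$ to such data is to marginalise over the missing labels and solve

$$
\max_{Q\in\mathcal M}\ \sum_{i=1}^N \log Q(x_i,y_{i,S_i}). \tag{1}
$$

This has two costs. If the model is wrong, the solution converges to a different limit from that of supervised learning. If the model is right, it converges more slowly.

For a single label, Fox-Roberts and Rosten (2014) bounded the first cost: the limiting Kullback-Leibler (KL) divergence is at most the best in the model, divided by the labelled proportion. Applied to a structured label, their argument gives the factor

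$$
1/\Pr(\text{every part of the label is observed}). \tag{2}
$$

If parts are observed independently with probability $p$, this is $p^{-|V|}$. It says nothing useful about a long sentence or an image, even when nearly every label is present.

This paper replaces Equation (2) by the exact worst-case factor for models whose labels are Markov on a given graph, and does the same for the loss of Fisher information. Both answers depend only on how the connected unlabelled regions can be packed into the graph. For a chain of any length at least two, they equal $p^{-2}$. On the square grid there is a sharp transition at the percolation threshold, numerically about 59% of labels missing. Below it, partial labelling costs a bounded factor, whatever the image size or the strength of the interactions. Above it, the worst-case cost is exponential in the side length, and the loss of information affects every estimator.

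Our results concern the population version of Equation (1) and Fisher information. We make no claim about the computational cost of the maximisation.

## 2. Previous Work

Cozman et al. (2003) showed that unlabelled data moves the limit of maximum likelihood in a misspecified model, and Yang and Priebe (2011) studied the effect on classification. The closest work to ours is that of Fox-Roberts and Rosten (2014). Their Theorem 7 is the one-vertex case of the upper bound in our Theorem 8. They also removed the bias by reweighting, an aim we return to in Section 5.

For correct models, Dempster et al. (1977) related the fraction of missing information to the convergence rate of expectation maximisation (EM). Dillon et al. (2010) derived asymptotic variances for generative semi-supervised learning, including partially labelled structured outputs. These formulas have to be evaluated for each model separately.

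In the missing data literature, Golden et al. (2019) and Chérief-Abdellatif and Näf (2025) study estimation under misspecification. Zou et al. (2026) obtain nonparametric rates in which the missingness mechanism enters through a constant. Goel et al. (2019) learn Ising models from samples with independently missing entries. To our knowledge, the worst-case bias and information loss for a given graph have not been determined before.

### 2.1 Related Inequalities And Constructions

Without a Markov assumption, monotonicity is the only constraint on the KL divergences of marginals (Ibinson et al., 2007). Daskalakis and Pan (2017) bound the squared Hellinger distance between Bayesian networks by local distances. Block factorisation inequalities (Caputo and Parisi, 2021) bound average conditional divergences from below under a mixing assumption. We need an upper bound, without mixing.

We borrow several ideas. Using non-adjacent sites together is the coding method of Besag (1974). Copying variables along connected sets that touch one another is used by Marx (2010) for constraint satisfaction. Our graph invariants come from Lovász (1979) and Grötschel et al. (1988), and play a parallel role in the study of quantum correlations (Cabello et al., 2014). Percolation also sets the erasure threshold of topological quantum codes (Stace et al., 2009), which resemble one of our grid examples.

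## 3. Exact Bounds On Bias And Variance

### 3.1 Notation And Conditions

Let $G$ be a finite graph with vertex set $V$. For $A\subseteq V$, let $N[A]$ consist of $A$ and its neighbours. A sample $(X,Y)$ is drawn from a distribution $P$. The labels on a random set $H$ are hidden, and we observe $(H,X,Y_S)$, where $S=V\setminus H$ throughout.

**Condition 1** *Every $Q\in\mathcal M$ is Markov on $G$. That is, it has a strictly positive density, with respect to a product measure, of the form $Q(x,y)=\prod_K\phi_K(x,y_K)$, where $K$ ranges over the cliques of $G$.*

The potentials may depend on $x$ arbitrarily, labels may be discrete or continuous, and parameters may be tied. The distribution $P$ need not be Markov.

**Condition 2** *The set $H$ is independent of $(X,Y)$ and has a fixed law.*

By *independent labelling* we mean that each vertex is hidden independently with probability $q=1-p\in(0,1)$.

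**Condition 3** *$KL(P\|Q)<\infty$ for every $Q\in\mathcal M$.*

#### 3.1.1 Divergences And Information

Write

$$
D(Q)=KL(P\|Q),\qquad D_S(Q)=KL(P_{X,Y_S}\|Q_{X,Y_S}),\qquad \bar D(Q)=\mathbb E_H D_S(Q).
$$

Then $0\le D_S\le D$. In the population limit, supervised learning minimises $D$ and Equation (1) minimises $\bar D$.

The *bias factor* $\Gamma$ is the least constant such that

$$
D(Q^{\rm obs})\le\Gamma\inf_{Q\in\mathcal M}D(Q)
$$

for all feature and label spaces, all $P$ and $\mathcal M$ meeting the conditions, and every minimiser $Q^{\rm obs}$ of $\bar D$ over $\mathcal M$.

Call a one-parameter Markov family $(Q_t)$ *regular* if its density is differentiable in $t$, its marginal densities can be differentiated under the integral sign, and its Fisher information $I$ is finite. Let $I_S$ be the information in $(X,Y_S)$, and put $\bar I=\mathbb E_H I_S$. The *variance factor* $\Lambda$ is the least constant with $I\le\Lambda\bar I$ for every regular family. Restricting to lines gives the same inequality for information matrices.

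Either factor is infinite if no constant works. Both depend only on $G$ and the law of $H$.

#### 3.1.2 Holes, Packings And Brambles

The letter $C$ always denotes a non-empty connected set of vertices. Two such sets *touch* if they intersect or are joined by an edge. A family of connected sets is a *packing* if no two members touch, and a *bramble* if every two do.

The connected components of $H$ are its *holes*, and they form a packing. Put

$$
w_C=\Pr(C\text{ is a hole}).
$$

Call numbers $a_C\ge0$ *feasible* if their sum over every packing is at most one. Define

$$
\chi=\max_{a\text{ feasible}}\sum_C w_Ca_C,
\qquad
\vartheta=\max_{\psi,(u_C)}\sum_Cw_C\langle u_C,\psi\rangle^2. \tag{3}
$$

The second maximum is over unit vectors in Euclidean spaces, with $u_C\perp u_{C'}$ whenever $C$ and $C'$ do not touch. Thus $\chi$ is the weighted fractional chromatic number of the touching relation, and $\vartheta$ is the weighted Lovász number of its complement. The following is a form of the standard sandwich inequality.

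**Lemma 4** *For every bramble $\mathcal B$,*

$$
\Pr(\text{some hole belongs to }\mathcal B)\le\vartheta\le\chi\le1 .
$$

**Proof** For the first inequality, take $u_C=\psi$ on $\mathcal B$ and give every other set a new orthogonal direction. For the second, Bessel's inequality shows that $a_C=\langle u_C,\psi\rangle^2$ is feasible. For the third, $\sum_Cw_Ca_C$ is the expected sum of $a$ over the holes. ■

### 3.2 A Local Bound

Let $\mathcal F$ be a packing with union $H$. No clique meets two members of $\mathcal F$, so Condition 1 gives

$$
Q(y_H\mid x,y_S)=\prod_{C\in\mathcal F}Q(y_C\mid x,y_{V\setminus C}). \tag{4}
$$

The factor for $C$ depends only on $x$ and $y_{N[C]}$. In particular, it is the same in every packing that contains $C$. This lets us compare the holes that actually occur with more efficient arrangements of them.

**Theorem 5** *Under Conditions 1–3, all $Q,Q'\in\mathcal M$ satisfy*

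$$
(1-\chi)D(Q)\le D(Q')+\bar D(Q)-\bar D(Q'). \tag{5}
$$

**Proof** Set

$$
b_C=\mathbb E_P\log\frac{Q'(Y_C\mid X,Y_{V\setminus C})}{Q(Y_C\mid X,Y_{V\setminus C})},
$$

which is finite by Condition 3. For any packing $\mathcal F$ with union $H$, Equation (4) and the chain rule give

$$
\sum_{C\in\mathcal F}b_C=[D(Q)-D_S(Q)]-[D(Q')-D_S(Q')]\le D(Q). \tag{6}
$$

A subfamily of a packing is a packing. The positive parts $b_C^+$ therefore also sum to at most $D(Q)$ over every packing, and the definition of $\chi$ gives

$$
\sum_Cw_Cb_C\le\sum_Cw_Cb_C^+\le\chi D(Q).
$$

Now apply the equality in Equation (6) to the holes and average:

$$
\sum_Cw_Cb_C=[D(Q)-\bar D(Q)]-[D(Q')-\bar D(Q')].
$$

The last two displays give Equation (5). ■

When $P$ is itself Markov, taking $Q'=P$ yields a reverse data processing inequality, $\bar D(Q)\ge(1-\chi)D(Q)$.

### 3.3 The Exact Bias Factor

Two lemmas will show that Equation (5) cannot be improved. The first turns a poorly visible difference between distributions into bias.

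**Lemma 6** *Let $Q_0,Q_1$ be Markov laws for $Y$ alone, with $\kappa=KL(Q_0\|Q_1)\in(0,\infty)$. If $r>0$ and $\mathbb E_HKL(Q_{0,S}\|Q_{1,S})\le r\kappa$, then $\Gamma\ge1/r$.*

**Proof** Let $X$ be a bit, and write $B_s$ for the Bernoulli law with mean $s$. Given $\epsilon>0$, choose $s$ with $KL(B_{1/2}\|B_s)=(r+\epsilon)\kappa$. Take

$$
P=B_{1/2}\otimes Q_0,\qquad Q=B_{1/2}\otimes Q_1,\qquad Q'=B_s\otimes Q_0 .
$$

Then $\bar D(Q)\le r\kappa$, while $\bar D(Q')=D(Q')=(r+\epsilon)\kappa$. In the model $\{Q,Q'\}$ the minimiser of $\bar D$ is therefore $Q$, and $D(Q)=\kappa$. Let $\epsilon\to0$. ■

**Lemma 7** *Let each label range over a finite set containing $0$. Let $\mathcal A$ be a set of configurations defined by constraints on single vertices and edges, with $\mathbf 0\in\mathcal A$. Suppose that a reward $R(y)=\sum_vR_v(y_v)$ satisfies $R(\mathbf 0)=0$ and $\max_{\mathcal A}R=1$. Put*

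$$
f(H)=\max\{R(y):y\in\mathcal A,\ y_S=\mathbf 0\}.
$$

*Then $\Gamma\ge1/(1-\mathbb Ef(H))$, using only these label sets.*

**Proof** Let $U(y)$ be $R(y)$ minus a penalty for each violated constraint, with the penalty so large that $U<0$ outside $\mathcal A$. The law $Q_1\propto e^{\lambda U}$ is Markov. As $\lambda\to\infty$,

$$
-\log Q_1(Y_S=\mathbf 0)=\lambda(1-f(H))+O(1).
$$

Also $f(\emptyset)=0$. If $Q_0$ were the point mass at $\mathbf 0$, the ratio of the two divergences in Lemma 6 would therefore tend to $1-\mathbb Ef(H)$.

For fixed $\lambda$ these divergences are continuous in $Q_0$. We may thus replace the point mass by a nearby strictly positive product law, and apply Lemma 6 with any $r>1-\mathbb Ef(H)$. ■

**Theorem 8** *For every graph and every law of $H$,*

$$
\Gamma=\frac1{1-\chi}.
$$

**Proof** Put $Q=Q^{\rm obs}$ in Equation (5). Since $\bar D(Q)\le\bar D(Q')$ for all $Q'\in\mathcal M$, we obtain the upper bound.

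For the lower bound we may assume $\chi>0$. Take $a$ attaining $\chi$. Its largest sum over a packing is exactly one, since otherwise it could be scaled up.

Let $Y_v$ be either $0$ or a connected set containing $v$. On each edge $uv$, in both directions, impose the following constraint: if $y_u=C$, then $y_v=C$ when $v\in C$, and $y_v=0$ when $v\notin C$. By connectedness, a label $C$ that appears anywhere fills $C$ and is surrounded by zeros. The allowed configurations thus correspond exactly to packings.

Set $R_v(0)=0$ and $R_v(C)=a_C/|C|$. The reward of a packing is then its sum of $a$. The holes themselves give an allowed configuration vanishing on $S$, so $\mathbb Ef(H)\ge\sum_Cw_Ca_C=\chi$. Lemma 7 completes the proof. ■

### 3.4 The Exact Variance Factor

The extremal examples for variance are Gaussian.

**Lemma 9** *Let each label be a real vector, and let $W$ be a subspace of configurations defined by linear constraints on single vertices and edges. Let $J_0$ be a quadratic form that is a sum of vertex and edge terms and is non-negative on $W$. Suppose that $\mu\in W$ has $J_0(\mu)=1$, and that for each $H$ we are given $z^H\in W$ agreeing with $\mu$ on $S$. Then*

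$$
\min(\Lambda,\Gamma)\ge1/\mathbb EJ_0(z^H),
$$

*using only Gaussian labels of these dimensions.*

**Proof** Let $\Pi(z)$ be the sum of squares of the constraints, and put

$$
J(z)=J_0(z)+\epsilon|z|^2+M\,\Pi(z).
$$

The first two terms have a positive sum on the unit sphere of $W=\{\Pi=0\}$. By compactness, $J$ is positive definite for large $M$. Hence $Q_t(y)\propto\exp(-J(y-t\mu)/2)$ is a regular Markov family, with $I=J(\mu)\ge1$.

The precision matrix of a Gaussian marginal is a Schur complement, so

$$
I_S=\min\{J(z):z_S=\mu_S\}\le J_0(z^H)+\epsilon|z^H|^2 .
$$

Averaging and letting $\epsilon\to0$ proves the bound on $\Lambda$. The full and marginal divergences between $Q_0$ and $Q_1$ are $I/2$ and $I_S/2$, so Lemma 6 gives the bound on $\Gamma$. ■

**Theorem 10** *For every graph and every law of $H$,*

$$
\Lambda=\frac1{1-\vartheta}.
$$

**Proof** Let $s\ne0$ be the score of a regular family, and work in $L^2(Q_t)$. The score of $(X,Y_S)$ is $\mathbb E[s\mid X,Y_S]$. Put

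$$
s_C=s-\mathbb E[s\mid X,Y_{V\setminus C}]=\partial_t\log Q_t(Y_C\mid X,Y_{V\setminus C}).
$$

This is an orthogonal projection of $s$, so $\langle s_C,s\rangle=\|s_C\|^2$. If $C$ and $C'$ do not touch, then $s_{C'}$ is a function of $(X,Y_{V\setminus C})$, and hence $s_C\perp s_{C'}$.

Differentiating the logarithm of Equation (4) shows that $s-\mathbb E[s\mid X,Y_S]$ is the sum of $s_C$ over the holes. Take $\psi=s/\|s\|$ and $u_C=s_C/\|s_C\|$, using a new orthogonal direction when $s_C=0$. Then

$$
I-\bar I=\sum_Cw_C\|s_C\|^2=I\sum_Cw_C\langle u_C,\psi\rangle^2\le\vartheta I .
$$

For the converse, assume $\vartheta>0$ and take vectors attaining it. By optimality $\psi$ lies in the span of the $u_C$, say $\psi=\sum_Cm_Cu_C$. Give vertex $v$ one real coordinate $z_{C,v}$ for each $C\ni v$. Define $W$ by requiring $z_{C,v}=z_{C,v'}$ on every edge inside $C$. On $W$, these coordinates have a common value $z_C$.

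For each ordered touching pair $(C,C')$, including $C=C'$, choose equal or adjacent vertices $v\in C$ and $v'\in C'$. Let $J_0$ be the sum of the corresponding terms $\langle u_C,u_{C'}\rangle z_{C,v}z_{C',v'}$. All omitted pairs are orthogonal, so on $W$

$$
J_0(z)=\Big|\sum_Cz_Cu_C\Big|^2 .
$$

Take $\mu_C=m_C$, and obtain $z^H$ by subtracting $\langle u_C,\psi\rangle$ from $\mu_C$ for each hole $C$. This changes only hidden coordinates. The vectors $u_C$ of the holes are orthonormal, so

$$
J_0(z^H)=1-\sum_{C\text{ a hole}}\langle u_C,\psi\rangle^2 .
$$

Its expectation is $1-\vartheta$, and Lemma 9 applies. ■

In particular, $\Lambda\le\Gamma$. The number $\vartheta$ is the worst-case fraction of missing information, which is the quantity governing the local rate of EM in a correct model.

The two factors can differ greatly. On the five-cycle, hide a uniformly random pair of non-adjacent vertices. Giving each singleton $a_C=1/2$ shows that $\chi=1$. Lovász's value $\sqrt5$ for the pentagon gives $\vartheta=2/\sqrt5$. The variance factor is then $5+2\sqrt5$, while the bias factor is infinite.

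## 4. Treewidth And The Percolation Threshold

The programs in Equation (3) can have exponentially many variables. We evaluate them using greedy colouring for upper bounds and brambles for lower bounds.

**Lemma 11** *Order a family $\mathcal C$ of connected sets. Suppose that, for each member $C$, the total weight $w$ of $C$ and the earlier members touching it is at most $\rho$. Then $\sum_{C\in\mathcal C}w_Ca_C\le\rho$ for every feasible $a$.*

**Proof** In order, assign to each $C$ a subset of $[0,\rho]$ of measure $w_C$, disjoint from those assigned to earlier members touching it. The hypothesis leaves enough room. The members whose subsets contain a given point form a packing, so their values of $a$ sum to at most one. Integrate over the point. ■

### 4.1 Decomposable Models And Treewidth

**Theorem 12** *If $G$ is chordal, then for every law of $H$,*

$$
\Lambda=\Gamma=\frac1{\min_K\Pr(K\subseteq S)},
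$$

*where $K$ ranges over cliques. If $G$ is any graph of treewidth $k$, then under independent labelling*

$$
\binom{|V|}{k+1}^{-1}p^{-(k+1)}\le\Lambda\le\Gamma\le p^{-(k+1)} .
$$

**Proof** Put $\rho=\max_K\Pr(K\cap H\ne\emptyset)$. The connected sets meeting a clique form a bramble, so $\vartheta\ge\rho$.

A chordal graph has a clique tree, in which the cliques containing any one vertex form a subtree (Lauritzen, 1996). Root this tree. The cliques meeting a connected set $C$ form a subtree, whose top clique we call $K_C$. Order the connected sets by increasing depth of $K_C$.

Touching sets have intersecting subtrees, and two intersecting subtrees both contain the deeper of their tops. Every earlier set touching $C$ therefore meets $K_C$. At most one hole meets a clique, so the total weight of all sets meeting $K_C$ is at most $\rho$. Lemma 11 gives $\chi\le\rho$, proving the first statement.

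A graph of treewidth $k$ has a chordal supergraph whose cliques have at most $k+1$ vertices. A Markov law remains Markov when edges are added, so $\Gamma\le p^{-(k+1)}$.

Seymour and Thomas (1993) proved that a graph of treewidth $k$ has a bramble such that every set of at most $k$ vertices misses some member. Adding all connected supersets of its members leaves it a bramble. Whenever $|S|\le k$, some hole belongs to this enlarged bramble. By Lemma 4,

$$
1-\vartheta\le\Pr(|S|\ge k+1)\le\binom{|V|}{k+1}p^{k+1}. \qquad ■
$$

The exponent one in the bound of Fox-Roberts and Rosten is thus the treewidth of a single vertex, plus one.

### 4.2 Graphs With Small Holes

At a fixed missing rate, large treewidth need not be harmful.

**Theorem 13** *Let $G$ have maximum degree at most $\Delta$, and use independent labelling. Write $H_v$ for the hole containing $v$, taken to be empty if $v$ is observed. Suppose that, for some integer $s_0\ge1$,*

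$$
(\Delta+1)\,s\,\Pr(|H_v|\ge s)\le\tfrac12\qquad\text{for all }v\text{ and all }s>s_0 . \tag{7}
$$

*Then $\Gamma$ is bounded by a constant depending only on $\Delta$, $p$ and $s_0$.*

**Proof** Let $a$ attain $\chi$. Call a connected set *small* if it has at most $s_0$ vertices, and *large* otherwise.

Order the large sets by decreasing size. Every set touching $C$ meets $N[C]$. The total weight of $C$ and the earlier sets touching it is therefore at most

$$
\sum_{v\in N[C]}\Pr(|H_v|\ge|C|)\le\tfrac12 .
$$

By Lemma 11, the large sets contribute at most $1/2$ to $\chi$. Hence

$$
\sum_{C\text{ small}}w_Ca_C\ge\chi-\tfrac12 . \tag{8}
$$

Each small set touches a bounded number of other small sets. The small sets can thus be divided into packings $\mathcal F_1,\dots,\mathcal F_B$, with $B$ depending only on $\Delta$ and $s_0$.

For a given $i$, take the holes together with every $C\in\mathcal F_i$ for which $N[C]$ is fully observed. This is a packing. Taking the expectation of its feasibility constraint gives

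$$
\chi+\sum_{C\in\mathcal F_i}p^{|N[C]|}a_C\le1 .
$$

Since $w_C=q^{|C|}p^{|N[C]|-|C|}$, a small set has $p^{|N[C]|}\ge p^{s_0}w_C$. Summing over $i$ and using Equation (8),

$$
B(1-\chi)\ge p^{s_0}(\chi-\tfrac12).
$$

This rearranges to $\Gamma\le2+2Bp^{-s_0}$. ■

### 4.3 The Square Grid

Let $p_c\in(0,1)$ be the critical probability of site percolation on $\mathbb Z^2$. We use two classical facts.

1. If $q<p_c$, the probability that the cluster of a vertex reaches distance $n$ decays exponentially in $n$ (Menshikov, 1986; Aizenman and Barsky, 1987).
2. If $q>p_c$, the probability that an $L\times L$ box has no open left-to-right crossing decays exponentially in $L$. This follows from the same decay on the matching lattice, whose critical probability is $1-p_c$ (Russo, 1981; Kesten, 1982).

**Theorem 14** *Let $G$ be the $L\times L$ grid, with independent labelling at a fixed missing rate $q$.*

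*(a) If $q<p_c$, then $\Lambda$ and $\Gamma$ are bounded uniformly in $L$.*

*(b) If $q>p_c$, there is $c>0$ such that, for all large $L$,*

$$
e^{cL}\le\Lambda\le\Gamma\le p^{-(L+1)} .
$$

*The lower bounds in (b) do not need label spaces that grow with $L$. Both hold for Gaussian labels in $\mathbb R^{16}$, and the one for $\Gamma$ also holds for labels with $6481$ values.*

**Proof** A hole with $s$ vertices reaches distance of order at least $\sqrt s$ from each of them. The first fact therefore gives Equation (7) with $s_0$ independent of $L$, proving (a).

The grid has treewidth at most $L$, which gives the upper bound in (b). Call a connected set a *cross* if it meets all four sides. Every left-to-right path meets every top-to-bottom path. Consequently any two crosses intersect, and by the second fact

$$
r:=\Pr(\text{no hole is a cross})\le e^{-cL}
$$

for large $L$. Lemma 4 gives $\Lambda\ge1/r$. It remains to obtain this bound with fixed label spaces.

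*Gaussian labels.* Use four colours of flow, one for each side of the grid. A vertex stores the signed outflow of each colour in each of the four directions. Define $W$ by three kinds of constraint:

- The endpoints of an edge record opposite flows along it.
- A colour crosses the outer boundary only through its own side.
- The total outflow $\sigma_v$ at a vertex is the same for all four colours.

Put $T=\sum_v\sigma_v$. We claim that, on $W$, $T^2$ is a sum of quadratic vertex terms.

Let $\alpha$ be the right colour minus the left, and $\beta$ the top colour minus the bottom. Both are conserved at every vertex. The flow $\alpha$ carries a total of $T$ from left to right, and $\beta$ carries $T$ from bottom to top. Write $\alpha^\to_{ij}$ for the flow from $(i,j)$ to $(i+1,j)$ and $\alpha^\uparrow_{ij}$ for the flow from $(i,j)$ to $(i,j+1)$, including boundary flows. Do the same for $\beta$.

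For $0\le i,j\le L$, define $h_{ij}=\sum_{j'=1}^{j}\alpha^\to_{ij'}$. This definition and conservation give

$$
h_{i0}=0,\qquad h_{iL}=T,\qquad \alpha^\to_{ij}=h_{ij}-h_{i,j-1},\qquad \alpha^\uparrow_{ij}=h_{i-1,j}-h_{ij}.
$$

Multiply the conservation equation for $\beta$ at $(i,j)$ by $h_{ij}$, and sum by parts. Using $\beta^\to_{0j}=\beta^\to_{Lj}=0$ and $\sum_i\beta^\uparrow_{iL}=T$, we find

$$
T^2=\sum_{i,j=1}^L\big(\alpha^\to_{ij}\beta^\uparrow_{i,j-1}-\alpha^\uparrow_{ij}\beta^\to_{i-1,j}\big). \tag{9}
$$

Each summand involves only flows stored at $(i,j)$, which proves the claim. Let $J_0$ be the right-hand side of Equation (9).

Given a cross $C$, send one unit of each colour from a fixed vertex of $C$, along a path in $C$, out through its side. This gives $\xi^C\in W$, supported on $C$, with $T=1$. Take $\mu=\xi^V$. Put $z^H=\mu-\xi^C$ if a hole $C$ is a cross, and $z^H=\mu$ otherwise. Then $\mathbb EJ_0(z^H)=r$, and Lemma 9 applies.

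*Finite labels.* A non-zero label consists of a parent, which is "root" or a direction, and four pointers, one for each side. A pointer is "unused", "stop" or a direction. With the zero label there are $1+5\cdot6^4=6481$ values. Impose these constraints:

- A root uses all four pointers.
- A pointer may be "stop" only on its own side.
- A directional pointer at $v$ leads to a neighbour with a non-zero label, whose parent is $v$ and whose pointer for the same side is in use.

Give reward one for each root. Following a pointer from a root never repeats a vertex, since parents are unique and the root has none. It therefore ends on the corresponding side, so the vertices reached from a root form a cross. Different roots give disjoint crosses, because following parents recovers the root. There is thus at most one root.

Conversely, a rooted spanning tree of any cross gives an allowed configuration with one root, supported on that cross. Hence $\mathbb Ef(H)\ge1-r$, and Lemma 7 applies. ■

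The Gaussian example limits every method. A constant number of fully labelled samples distinguishes $Q_0$ from $Q_1$ with error at most $1/4$. By Pinsker's inequality, any test needs $e^{\Omega(L)}$ partially labelled samples to do the same.

On graphs of higher degree, failure can occur when almost all labels are present.

**Corollary 15** *Use independent labelling, and let $\Delta\ge4$ and $m=\lfloor(\Delta+1)/5\rfloor$. Over all graphs of maximum degree at most $\Delta$, both factors are bounded if $q<1/(\Delta-1)$, and both are unbounded if $(1-q)^m<1-p_c$. The transition thus occurs at missing rates of order $1/\Delta$.*

**Proof** In the first case, hole sizes are dominated by the total size of a subcritical branching process. That size has finite mean, which gives Equation (7) uniformly over the graphs.

In the second case, replace each grid vertex by an $m$-clique and join neighbouring cliques completely. The degree is at most $5m-1\le\Delta$. The connected sets whose projections are crosses form a bramble. Each clique contains a hidden vertex independently with probability $1-(1-q)^m>p_c$. Some hole therefore belongs to this bramble with probability tending to one, and Lemma 4 applies. ■

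## 5. Unbiased Learning With Bounded Interactions

The examples above use interactions that strengthen as the graph grows. For finite labels and bounded degree this is necessary. We prove it by analysing an unbiased replacement for Equation (1).

**Condition 16** *The graph has maximum degree at most $\Delta$, labelling is independent, and the label sets are finite. Every $Q\in\mathcal M$ satisfies $Q(y_v\mid x,y_{V\setminus v})\ge\delta>0$.*

This allows Ising and Potts models at any fixed positive temperature, with no assumption of correlation decay.

Order the vertices and fix a reference label $0$. Let $y^{\le v}$ keep the labels up to $v$ and set the others to $0$, and define $y^{<v}$ similarly. Put

$$
\hat\ell_Q=\log Q(x,\mathbf 0)+\sum_v\frac{\mathbf 1\{N[v]\subseteq S\}}{p^{|N[v]|}}\log\frac{Q(x,y^{\le v})}{Q(x,y^{<v})}. \tag{10}
$$

The ratio at $v$ depends only on $x$ and $y_{N[v]}$, so $\hat\ell_Q$ is a function of the observed data. Averaging over $H$ makes the sum telescope, giving $\mathbb E_H\hat\ell_Q=\log Q(x,y)$. The sample mean of Equation (10) is thus an unbiased version of the supervised objective. It applies the weights of Horvitz and Thompson (1952) one neighbourhood at a time.

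**Theorem 17** *Under Conditions 1–3 and 16, there is $\tau>0$, depending only on $\Delta$, $\delta$ and $p$, such that*

$$
\tau\big(D(Q)-D(Q')\big)\le\bar D(Q)\qquad\text{for all }Q,Q'\in\mathcal M. \tag{11}
$$

*Consequently $D(Q^{\rm obs})\le(1+1/\tau)\inf_{\mathcal M}D$, and $\bar I\ge\tau I$ for regular families in $\mathcal M$.*

**Proof** Put $g=\log(Q'/Q)$ and $\hat g=\hat\ell_{Q'}-\hat\ell_Q$. Let $d_v(x)$ be the largest absolute change in $g(x,y)$ caused by changing $y_v$ alone, and let $A(x)=\sum_vd_v(x)^2$.

Hiding or revealing a vertex $u$ changes $\hat g$ by at most $p^{-(\Delta+1)}\sum_{v\in N[u]}d_v$. The squares of these bounds sum to at most $8c_1A(x)$, where $c_1=(\Delta+1)^2p^{-2(\Delta+1)}/8$. The exponential moment form of the bounded differences inequality (McDiarmid, 1989) gives

$$
\mathbb E_He^{\tau(\hat g-g)}\le e^{c_1\tau^2A(x)}\qquad(\tau\in\mathbb R). \tag{12}
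$$

We next show that, for some $c_2=c_2(\Delta,\delta)>0$,

$$
b(x):=\sum_y\sqrt{Q(y\mid x)Q'(y\mid x)}\le e^{-c_2A(x)}. \tag{13}
$$

Colour the vertices with at most $(\Delta+1)^3$ colours so that vertices of equal colour are at distance at least four. Choose a colour class $V'$ with $\sum_{v\in V'}d_v^2\ge A/(\Delta+1)^3$. The sets $N[v]$, for $v\in V'$, form a packing. Given $x$ and all labels outside them, $Q$ and $Q'$ factorise into laws $\pi_v$ and $\pi'_v$ on these sets.

By Condition 16, both laws give every configuration probability at least $\eta=\delta^{\Delta+1}$. The effect on $g$ of changing $y_v$ depends only on $x$ and $y_{N[v]}$. Whatever the outside labels, some configuration therefore has $|\log(\pi'_v/\pi_v)|\ge d_v/2$. At that configuration, $|\sqrt{\pi_v}-\sqrt{\pi'_v}|\ge\sqrt\eta\,d_v/4$. Hence

$$
\sum\sqrt{\pi_v\pi'_v}=1-\tfrac12\sum\big(\sqrt{\pi_v}-\sqrt{\pi'_v}\big)^2\le e^{-\eta d_v^2/32}.
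$$

Multiply over $V'$ and sum over the outside labels, using the Cauchy–Schwarz inequality. This proves Equation (13) with $c_2=\eta/(32(\Delta+1)^3)$.

Now take $\tau=\min(1/2,\,2c_2/c_1)$. Jensen's inequality gives $\sum_yQ(y\mid x)^{1-\tau}Q'(y\mid x)^\tau\le b(x)^{2\tau}$. Together with Equations (12) and (13) and Hölder's inequality, this yields

$$
\mathbb E_{Q,H}\,e^{\tau\hat g}\le\int Q(x)^{1-\tau}Q'(x)^\tau\,e^{(c_1\tau^2-2c_2\tau)A(x)}\,dx\le1 .
$$

The divergence between the laws of $(H,X,Y_S)$ under $P$ and $Q$ is $\bar D(Q)$. The variational inequality for KL divergence therefore gives

$$
\bar D(Q)\ge\tau\,\mathbb E_{P,H}\,\hat g-\log\mathbb E_{Q,H}\,e^{\tau\hat g}\ge\tau\big(D(Q)-D(Q')\big).
$$

This is Equation (11). The bias bound follows from $\bar D(Q^{\rm obs})\le\bar D(Q')\le D(Q')$.

For the information bound, fix $x$ and apply Equation (11) with $P=Q'=Q_t(\cdot\mid x)$ and $Q=Q_{t+\epsilon}(\cdot\mid x)$. These laws have finite support, so dividing by $\epsilon^2/2$ and letting $\epsilon\to0$ gives the inequality for conditional information. Average over $x$ and add the information in $X$, which is always observed. ■

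### 5.1 Estimator Variance

The same estimates bound the price of using Equation (10) to compare two members of the model.

**Theorem 18** *In the setting and notation of Theorem 17 and its proof, $\hat g$ is an unbiased estimator of $D(Q)-D(Q')$, and*

$$
\operatorname{Var}_{P,H}(\hat g)\le\operatorname{Var}_P(g)+\frac{c_1}{c_2}\big(D(Q)+D(Q')\big).
$$

**Proof** We have $\mathbb E_H\hat g=g$. Expanding Equation (12) at zero gives $\operatorname{Var}_H(\hat g)\le2c_1A(x)$. By Equation (13) and Jensen's inequality,

$$
2c_2A(x)\le-2\log b(x)\le KL(P_{Y|x}\|Q_{Y|x})+KL(P_{Y|x}\|Q'_{Y|x}).
$$

The right-hand side has mean at most $D(Q)+D(Q')$. The law of total variance finishes the proof. ■

The first term is the variance of the fully supervised comparison. The coefficient of the second does not depend on the size of the graph.

## 6. Conclusions

For positive Markov label models with labels missing completely at random, we have found the exact worst-case bias and information loss on every graph. Under independent labelling, treewidth gives their exponent when labels are scarce, and on the square grid the percolation threshold separates bounded from exponential cost. With finite labels, bounded degree and bounded interactions, the cost is independent of graph size at every missing rate below one, and the bias of the objective can be removed by local reweighting.

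We have not settled the behaviour at $q=p_c$, the exact threshold on lattices of dimension three or more, or the exact factors when the label alphabet is fixed in advance.
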